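# MINIMUM NORM SOLUTIONS OF EQUILIBRIUM AND FIXED POINT PROBLEMS: HOW THE COST DEPENDS ON THE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a norm on a subspace of an infinite dimensional real Hilbert space, and assume that its unit ball $D$ is closed and bounded in the Hilbert space. Suppose that a monotone equilibrium problem and a nonexpansive fixed point problem have a common solution in $D$. We ask how many evaluations a deterministic algorithm needs to find a point whose residuals are at most $\varepsilon$ and whose norm exceeds the least norm of a solution by at most $\varepsilon$. For every such norm we determine the exponent of $1/\varepsilon$. It is the growth exponent of the sequential fat-shattering dimension of $D$. When only one of the two problems is present, the exponent is determined by the slices of $D$. For example, up to logarithmic factors, the minimum $\ell^p$-norm fixed point problem in $\ell^2$ costs $\varepsilon^{-p}$ evaluations for $1\le p<2$, and $\varepsilon^{-1}$ for $p=2$. Computation between evaluations is not counted.

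## 1. INTRODUCTION

Let $H$ be an infinite dimensional real Hilbert space with closed unit ball $B$, and let $C\subset H$ be nonempty, closed and convex. Let $S:C\to C$ be nonexpansive, with fixed point set $Fix(S)$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, that is, $\alpha>0$ and
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Given a monotone bifunction $F:C\times C\to\mathbb R$, write $EP$ for the set of $z\in C$ satisfying
$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Yao, Liou and Wong [23] gave an implicit and an explicit algorithm which converge strongly to the element of least Hilbert norm in $\Gamma=EP\cap Fix(S)$. Like the schemes of Browder [3] and Halpern [6], these algorithms pull the iterates toward an anchor, and this ties them to the Hilbert norm. One often prefers a solution of least $\ell^1$ norm or least Sobolev norm. So let $D\subset B$ be any nonempty closed convex symmetric set, put $|x|_D=\inf\{\lambda>0:x\in\lambda D\}$, and consider the problem
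$$\text{minimize }|x|_D\text{ subject to }x\in\Gamma.\tag{1.2}$$

For a single mapping with a fixed point in $B$, Halpern's iteration has residual at most $2/(n+1)$ after $n$ evaluations (Lieder [7]; see also Sabach and Shtern [20]). Park and Ryu [17] proved that no deterministic method does better. Rates in norm under additional error bounds are given in [1]. Zhang, Chen, Xu and Zhang [24] obtained nearly optimal rates for minimization over the minimizers of a convex function, in the worst case over a class of objectives. In convex minimization, the influence of the feasible set on the number of evaluations is studied in [9, 16, 21]; in particular, [21] relates it to fat-shattering. We know of no earlier result which determines the cost of (1.2) for each individual norm.

The aim of this paper is to find the exponent of that cost for every $D$, for deterministic algorithms and under the assumption $\Gamma\cap D\ne\emptyset$. Accuracy is measured by the residuals and by the excess in (1.2). We also find the exponent when $D$ serves only as prior information about a fixed point. The table lists some cases, up to logarithmic factors.

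| Unit ball $D$ | Least norm in $EP\cap Fix(S)$ | Least norm in $Fix(S)$ | Any approximate fixed point |
|---|---|---|---|
| $\ell^p$ ball in $\ell^2$, $1\le p<2$ | $\varepsilon^{-p}$ | $\varepsilon^{-p}$ | $\varepsilon^{-2p/(p+2)}$ |
| $\sum j^{2\beta}x_j^2\le1$, $\beta>0$ | $\varepsilon^{-2/(2\beta+1)}$ | $\varepsilon^{-2/(2\beta+1)}$ | $\varepsilon^{-1/(\beta+1)}$ |
| Hilbert ball | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

Thus an $\ell^1$ bound on a fixed point improves the optimal residual from order $n^{-1}$ to order $n^{-3/2}$, up to logarithmic factors. Among equivalent norms, every exponent in $[1,2]$ occurs for the least norm problem in $Fix(S)$.

The upper bounds use a cutting plane game, which also selects the anchor of a Browder type scheme. The lower bounds use a nonexpansive mapping built from running maxima.

## 2. PRELIMINARIES

As in [23], the bifunction is subject to the following conditions, for all $x,y,z\in C$:

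- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** ([5], [23]). *For $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. If $r<2\alpha$, then $G=T_r(I-rA)$ is nonexpansive and $Fix(G)=EP$.*

We write $P_K$ for the metric projection onto a closed convex set $K$. After composing with $P_C$, we regard $S$ and $G$ as nonexpansive mappings on $H$; their fixed point sets are unchanged. For any nonexpansive $S$ on $H$, the mapping $g=I-S$ satisfies
$$\langle g(x)-g(y),x-y\rangle\ge\tfrac12\|g(x)-g(y)\|^2.\tag{2.1}$$

The next fact follows from the separation theorem in $\mathbb R^k$.

**Lemma 2.2.** *If affine functions $u_1,\dots,u_k$ satisfy $\min_iu_i\le c$ on a convex set $K$, then some convex combination of them is at most $c$ on $K$.*

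A set $K$ *$\rho$-shatters a tree of depth $m$* if there are vectors $v_s\in B$ and numbers $c_s$, indexed by the sign sequences $s$ of length less than $m$, and points $z_\tau\in K$ for $\tau\in\{\pm1\}^m$, such that
$$\tau_k\big(\langle v_{\tau_1\dots\tau_{k-1}},z_\tau\rangle-c_{\tau_1\dots\tau_{k-1}}\big)\ge\rho,\qquad1\le k\le m.$$
We call the points $z_\tau$ *leaves*. Let $N(K,\rho)$ be the largest such depth, with $N(\emptyset,\rho)=-1$. This is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari [19] at scale $2\rho$, which extends the dimension of Littlestone [8].

A *predictor* is a real function on finite sequences in $B$. Let $M(K,\sigma,m)$ be the least size of a family of predictors with the following property: for every $z\in K$ and $v_1,\dots,v_m\in B$, some member $f$ satisfies
$$|f(v_1,\dots,v_k)-\langle v_k,z\rangle|\le\sigma,\qquad1\le k\le m.$$
Both $N$ and $M$ increase with $K$, and
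$$M(K+K',\sigma+\sigma',m)\le M(K,\sigma,m)\,M(K',\sigma',m).\tag{2.2}$$

The following facts are known in online learning [2, 8, 19]. We include a proof in our notation.

**Lemma 2.3.** *Let $K\subset H$ be nonempty.*

1. *If $K\subset x_0+RB$, then $N(K,\rho)\le R^2/\rho^2$. If $K$ contains all points $x_0+\rho\sum_{j\le m}\pm e_j$, with $e_j$ orthonormal, then $N(K,\rho)\ge m$.*
2. *If $K\subset RB$, then $M(K,2\sigma,m)\le\big(1+m(R/\sigma+2)\big)^{N(K,\sigma)}$.*
3. *If $N(K,\rho)\ge m$ and $\sigma<\rho$, then $M(K,\sigma,m)\ge2^m$.*

*Proof.* (1) For uniformly random $\tau$,
$$m\rho\le\mathbb E\Big\langle\sum_k\tau_kv_{\tau_1\dots\tau_{k-1}},z_\tau-x_0\Big\rangle\le R\sqrt m.$$
For the second assertion, use $e_k$ at level $k$ of the tree.

(2) Divide $\mathbb R$ into consecutive half-open intervals $I_j$ of length $2\sigma$. For nonempty $V\subset K$ and $v\in B$, put $V_j=\{z\in V:\langle v,z\rangle\in I_j\}$. Two indices with $N(V_j,\sigma)=N(V,\sigma)$ differ by at most one, since otherwise $V$ would shatter a deeper tree. Hence there is a number $\psi(V,v)$ within $2\sigma$ of every point of the corresponding intervals. Put $\psi(\emptyset,v)=0$.

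A list of at most $N(K,\sigma)$ pairs $(k,j)$, with distinct times $k\le m$, defines a predictor as follows. Start with $V=K$. At an unlisted time $k$, predict $\psi(V,v_k)$. At a listed time, predict the midpoint of $I_j$ and replace $V$ by $V_j$.

Given $z$ and $v_1,\dots,v_m$, list successively the times at which $\psi$ errs by more than $2\sigma$, together with the correct intervals. Each entry lowers $N(V,\sigma)$, while $z$ stays in $V$, so the list is short enough. At most $R/\sigma+2$ intervals meet $[-R,R]$, which gives the count.

(3) One predictor cannot be accurate for two leaves along their respective paths. At the node where the paths split, the two values differ by at least $2\rho$. ∎

For bounded nonempty $P\subset\mathbb R^d$, let $w(P)=\mathbb E\sup_{y\in P}\langle\xi,y\rangle$, where $\xi$ is a standard Gaussian vector. In the next lemma, $c$ is an absolute constant.

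**Lemma 2.4.**

1. (Milman and Pisier [13]; see also [12, 18].) *If $P$ is compact, convex and symmetric, then*
$$w(P)\le c\log(2d)\sum_{k=1}^d\ \sup_{\dim E=k}\operatorname{vol}_k(P_EP)^{1/k}.$$
2. (Sudakov; see [18].) *$P$ can be covered by at most $\exp(c\,w(P)^2/t^2)$ sets of diameter at most $t$.*
3. (McMullen [11], Vitale [22].) *For $\omega>0$,*
$$W_\omega(P):=(2\pi\omega^2)^{-d/2}\int e^{-\operatorname{dist}(x,P)^2/2\omega^2}dx\le e^{w(P)/\omega}.$$
4. (Grünbaum's inequality; see [10].) *A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its centroid.*

## 3. MAIN RESULTS

An *algorithm* knows $D$ and $\varepsilon\in(0,1]$. It evaluates $S$ or $G$ at points which depend deterministically on the earlier values, and then returns a point $x$. We define three worst case numbers of evaluations, each minimized over all algorithms.

- $Q_2(\varepsilon)$ is the number needed, when $\Gamma\cap D\ne\emptyset$, to ensure
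$$\|x-Sx\|\le\varepsilon,\qquad\|x-Gx\|\le\varepsilon,\qquad|x|_D\le\min_{z\in\Gamma}|z|_D+\varepsilon.$$
- $Q_1(\varepsilon)$ is the same number when $G=I$, so that $\Gamma=Fix(S)$.
- $Q_0(\varepsilon)$ is the number needed, when $Fix(S)\cap D\ne\emptyset$, to ensure only $\|x-Sx\|\le\varepsilon$.

Put $\|u\|_*=\max_{z\in D}\langle u,z\rangle$. The *$h$-slice* of $D$ in the direction of a unit vector $u$ is $\{z\in D:\langle u,z\rangle\ge\|u\|_*-h\}$. Define
$$\Lambda(D,\varepsilon)=\max\{N(K,\sqrt{h\varepsilon}):\ h\ge\varepsilon,\ K\text{ is an }h\text{-slice of }D\}.$$
We write $f\preceq g$ if $f\le c(\log(3/\varepsilon))^c g$ for all $\varepsilon\in(0,1]$, where $c$ may depend on $D$ and on the exponents involved. The same notation is used when the small parameter has another name.

**Theorem 3.1.** *Let $H$ be infinite dimensional, let $D\subset B$ be nonempty, closed, convex and symmetric, and let $0<p\le2$. Then*

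1. *$Q_2(\varepsilon)\preceq\varepsilon^{-p}$ if and only if $N(D,\varepsilon)\preceq\varepsilon^{-p}$;*
2. *$Q_1(\varepsilon)\preceq\varepsilon^{-p}$ if and only if $\Lambda(D,\varepsilon)\preceq\varepsilon^{-p}$;*
3. *$Q_0(\varepsilon)\preceq\varepsilon^{-2p/(p+2)}$ if and only if $N(D,\varepsilon)\preceq\varepsilon^{-p}$.*

*If $D$ has empty interior, then $\Lambda(D,\varepsilon)=N(D,\varepsilon)$. If $\delta B\subset D$, then $\Lambda(D,\varepsilon)\ge\lfloor\delta^2/(2\varepsilon)\rfloor$.*

Since $\Lambda(D,\varepsilon)\le N(D,\varepsilon)\le\varepsilon^{-2}$, the restriction $p\le2$ loses nothing. We begin with the lower bounds, which use a resisting oracle in the sense of Nemirovski and Yudin [16].

**Theorem 3.2.** *Let $H$ and $D$ be as in Theorem 3.1. Let $\varepsilon\in(0,1]$, put $L=11\log_2(2/\varepsilon)$, and let $n\ge1$ be an integer.*

1. *If $N(D,\varepsilon)\ge nL$, then $Q_0(\varepsilon/(3\sqrt n))\ge n$ and $Q_2(\varepsilon/5)\ge n$.*
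2. *If $\Lambda(D,\varepsilon)\ge nL$, then $Q_1(\varepsilon/20)\ge n$.*

*Proof.* In case (1), put $K=D$ and $\rho=\varepsilon/2$. In case (2), let $K$ be an $h$-slice attaining $\Lambda(D,\varepsilon)$ and put $\rho=\sqrt{h\varepsilon}/2$. Fix a $2\rho$-shattered tree in $K$ of depth $m\ge nL$. Then
$$\varepsilon/2\le\rho\le1/2,\qquad 11n\log_2(1/\rho)\le m\le1/(4\rho^2).$$
In case (1), let $u$ be a unit vector orthogonal to all the leaves. In case (2), let $u$ be the direction of the slice.

First, we show how to answer arbitrary points $x_1,\dots,x_n$, presented one at a time, with orthonormal vectors $a_1,\dots,a_n$ so that, for some leaf $z$,
$$a_k\perp u,x_1,\dots,x_k,\qquad\langle a_k,z\rangle\ge\rho,\qquad1\le k\le n.\tag{3.1}$$

We maintain a set $Z$ of leaves and a subspace $E$ with an orthonormal basis. Initially $Z$ consists of all leaves and $E=\{0\}$. We adjoin $u,x_1,a_1,x_2,a_2,\dots$ to $E$ in this order. Whenever a new basis vector appears, we keep only those leaves whose new coordinate lies in a most popular interval of length $2\rho^2$. This divides $|Z|$ by at most $2\rho^{-2}$. Since $\dim E\le2n+1\le\rho^{-2}$, we always have $\operatorname{diam}P_EZ\le2\rho$.

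Suppose $x_k$ has just been adjoined and $|Z|\ge2$. Descend the tree, always entering a child containing at least as many leaves of $Z$ as its sibling. The siblings left behind contain $|Z|-1\ge|Z|/2$ leaves in total. Hence some node has two children whose sets of remaining leaves, $Z^+$ and $Z^-$, both have size at least $|Z|/(2m)$.

Let $v$ be the vector at this node, and put $v'=v-P_Ev$. On $Z$, the function $\langle P_Ev,\cdot\rangle$ is within $\rho$ of a constant. Therefore, for some $c'$,
$$\langle v',z\rangle\ge c'+\rho\ \text{ on }Z^+,\qquad\langle v',z\rangle\le c'-\rho\ \text{ on }Z^-.$$
In particular $0<\|v'\|\le1$. If $c'\ge0$, keep $Z^+$ and take $a_k=v'/\|v'\|$. Otherwise keep $Z^-$ and take $a_k=-v'/\|v'\|$. In both cases $\langle a_k,z\rangle\ge\rho$ on the new set $Z$.

One round divides $|Z|$ by at most $2m(2\rho^{-2})^2\le\rho^{-7}$. Thus $|Z|\ge2^m\rho^{7n+3}\ge2$ throughout, and (3.1) follows.

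Next, define
$$q_0(x)=0,\qquad q_j(x)=\max\{q_{j-1}(x),\ \rho-\langle a_j,x\rangle\},$$
$$Ux=x+\sum_{j=1}^n\big(q_j(x)-q_{j-1}(x)\big)a_j.$$
Then $\rho-\langle a_j,Ux\rangle=\min\{q_{j-1}(x),\rho-\langle a_j,x\rangle\}$. Sorting two real numbers is nonexpansive on $\mathbb R^2$. Hence
$$|q_j(x)-q_j(y)|^2+\langle a_j,Ux-Uy\rangle^2\le|q_{j-1}(x)-q_{j-1}(y)|^2+\langle a_j,x-y\rangle^2.$$
Summing over $j$, we get
$$\|Ux-Uy\|^2+|q_n(x)-q_n(y)|^2\le\|x-y\|^2.\tag{3.2}$$
By (3.1), we have $Uz=z$ and $q_n(z)=0$. Also $q_j(x_k)=q_k(x_k)\ge\rho$ for $j\ge k$. So $Ux_k$ and $q_n(x_k)$ can be computed as soon as $a_k$ is chosen.

Now consider an algorithm making at most $n-1$ evaluations of $S$. Present its queries as $x_1,x_2,\dots$, and its output in all remaining rounds. For each of the following mappings $S$, we can answer every query when it is made, consistently with the final mapping.

For $Q_0$, take $S=U$. By the Cauchy–Schwarz inequality,
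$$\|x_n-Sx_n\|\ge q_n(x_n)/\sqrt n\ge\varepsilon/(2\sqrt n).$$

For $Q_2$, let $P$ be the projection onto $u^\perp$. Take $C=H$, $F=0$, $A=I-P$ and $\alpha=r=1$, so that $G=P$. Put $Sx=UPx+q_n(x)u$. By (3.2), $S$ is nonexpansive, and $z\in\Gamma\cap D$. Moreover,
$$\|x_n-Sx_n\|+\|x_n-Gx_n\|\ge|q_n(x_n)-\langle u,x_n\rangle|+|\langle u,x_n\rangle|\ge\varepsilon/2.$$
This proves (1).

Finally, in case (2), put $\kappa=3h/\rho$ and $\theta=2/(1+\kappa^2)$, and define
$$Sx=Ux+\theta\big(\kappa q_n(x)-\langle u,x\rangle+\|u\|_*-h\big)_+u.$$
Since $(1-\theta)^2+\theta^2\kappa^2=1$, the number $\langle u,Sx\rangle$ is the maximum of two $1$-Lipschitz affine functions of the pair $(\langle u,x\rangle,q_n(x))$. Together with (3.2) on $u^\perp$, this shows that $S$ is nonexpansive. Also $Sz=z$, because $z$ lies in the slice.

An admissible output has $|x_n|_D\le1+\varepsilon/20$, and hence $\langle u,x_n\rangle\le\|u\|_*+h$. It follows that
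$$\|x_n-Sx_n\|\ge\theta(3h-2h)=\frac{2h}{1+36h/\varepsilon}\ge\frac{2\varepsilon}{37}>\frac{\varepsilon}{20}.$$
This proves (2). ∎

Our algorithms use the following game on a nonempty bounded closed convex set $K$. In round $k$, the player chooses $x_k\in K$ and the opponent chooses $a_k\in B$. A point $z\in K$ *survives* if $\langle a_k,x_k-z\rangle\ge\gamma$ in every round. Let $\operatorname{val}(K,\gamma)$ be the least number of rounds in which the player can force that no point survives. This number is nonincreasing in the margin $\gamma$, and $\operatorname{val}(\lambda K,\lambda\gamma)=\operatorname{val}(K,\gamma)$ for $\lambda>0$.

**Theorem 3.3.** *Let $0<\gamma\le1$.*

1. *Let $K\subset RB$ be nonempty, closed and convex. Then $\operatorname{val}(K,\gamma)\le n$ whenever*
$$n>\frac4\gamma\int_{\gamma/4}^{2R+\gamma}\big(2+\log_2M(K,t/2,2n)\big)\,dt.\tag{3.3}$$
2. *If $N(D,\rho)\preceq\rho^{-p}$ with $0<p\le2$, then, uniformly in $0\le b\le1$,*
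$$\operatorname{val}(D+bB,\gamma)\preceq\gamma^{-p}+b^2/\gamma^2.$$

*Proof.* First, we prove (1). The argument uses the sequential symmetrization idea of [19].

Call a history *good* if, starting from it, the player cannot force the elimination of all points by round $n$. Suppose the empty history is good. At a good history of length less than $n$, each $x\in K$ has a reply $a(x)$ which keeps the history good. Write $u_x(z)=\langle a(x),x-z\rangle$, and call this affine function a *cut*.

The weakly compact sets $\{z\in K:u_x(z)\ge\gamma/2\}$ have empty intersection, since $u_x(x)=0$. So finitely many of them have empty intersection. By Lemma 2.2, there is a finitely supported distribution of such cuts whose mean is at most $\gamma/2$ on $K$.

In round $k$, draw two independent cuts from the current distribution, and then toss a fair coin to decide which one is played. Denote the played cut by $u_k$ and the other by $u'_k$. After $n$ rounds, choose a survivor $z$ as a function of the played history alone. Given that history, $u'_k$ still has the distribution of round $k$. Hence $\mathbb Eu'_k(z)\le\gamma/2$. With $Y_t=\#\{k:u'_k(z)<\gamma-t\}$, we obtain
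$$\frac{n\gamma}2\le\mathbb E\sum_{k=1}^n(\gamma-u'_k(z))_+\le\frac{n\gamma}4+\int_{\gamma/4}^{2R+\gamma}\mathbb EY_t\,dt.\tag{3.4}$$

Fix $t$ and a family of $M=M(K,t/2,2n)$ predictors. Feed each of them the $2n$ drawn vectors in order. A predictor then estimates the values at $z$ of both cuts of a round before the coin is tossed. If exactly one estimate is less than $\gamma-t/2$, let it bet that the corresponding cut will be discarded. For a fixed predictor, the probability of making at least $j$ bets and winning all of them is at most $2^{-j}$.

Some predictor is accurate to within $t/2$ for $z$ along the drawn sequence. Since $u_k(z)\ge\gamma$, it wins all its bets, and it makes at least $Y_t$ of them. Hence $\mathbb P(Y_t\ge j)\le M2^{-j}$, and $\mathbb EY_t\le2+\log_2M$. Now (3.4) contradicts (3.3).

Next, we prove (2) for $p\ge1$. By (2.2) and Lemma 2.3,
$$\log M(D+bB,t/2,2n)\le\big(N(D,t/8)+64b^2/t^2\big)\log\big(1+2n(8/t+2)\big).$$
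So the right side of (3.3), with $R=2$, is $\preceq(\gamma^{-p}+b^2/\gamma^2)\log(2n)$. The assertion follows.

Finally, let $p<1$. We use the method of centers of gravity [16] with a suitable density. The estimate of its normalizing constant by coverings and local widths follows Mourtada [14].

By Lemma 2.3(2), there is $c$ such that $\rho_k=ck^{-1/p}(\log3k)^c$ satisfies $M(D,\rho_k,k)\le2^k$ for all $k\ge1$. Feeding the predictors an orthonormal basis of a $k$-dimensional subspace $E$ gives
$$\operatorname{vol}_k(P_ED)\le(4\rho_k)^k.\tag{3.5}$$
Choose points of $D$ successively, each at distance more than $\gamma$ from the span of the earlier ones, for as long as possible. Together with $0$, the first $k$ points span a simplex of volume at least $(\gamma/k)^k$. Thus $\gamma\le4k\rho_k$. Since $p<1$, the process stops after a number of steps bounded by a polynomial in $1/\gamma$. Let $E$ be the final span and put $D'=P_ED$. Then $D\subset D'+\gamma B$.

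Put $k_0=\lceil\gamma^{-p}\rceil$, $t_0=\gamma\sqrt{k_0}$ and $w(t)=w(D'\cap tB)$. By Lemma 2.4(1) and (3.5),
$$w(t_0)\preceq\sum_{k\le k_0}\frac{t_0}{\sqrt k}+\sum_{k>k_0}\rho_k\preceq\gamma k_0.$$
As $w(t)/t$ is nonincreasing, $w(t)^2/t^2\preceq k_0$ for $t\ge t_0$.

A subset of $D'$ of diameter at most $2t$ lies in a translate of $2(D'\cap tB)$. Apply Lemma 2.4(2) successively with $t=1,\frac12,\frac14,\dots$, as long as $t>t_0$. This divides $D'$ into pieces of diameter at most $2t_0$, and the logarithm of their number is $\preceq k_0$. Each piece has width at most $2w(t_0)$. Since $W_\omega$ is subadditive under unions, Lemma 2.4(3) gives
$$\log W_\omega(D')\preceq k_0(1+\gamma/\omega).\tag{3.6}$$

Fix $n$ and put $\omega=\gamma/\sqrt{2\log(4n)}$. On any finite dimensional subspace containing $E$, let $\nu$ be the probability measure with density proportional to $e^{-\operatorname{dist}(x,D')^2/2\omega^2}$. It is log-concave. Enlarging the subspace only adds an independent centered Gaussian factor, and does not change $W_\omega(D')$.

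For the moment, allow the player to move anywhere in $H$. Put $E_k=E+\operatorname{span}\{a_1,\dots,a_k\}$, and let $x_{k+1}$ be the centroid of $\nu$ restricted to
$$\Omega_k=\{x\in E_k:\langle a_j,x_j-x\rangle\ge0\text{ for }j\le k\}.$$
Suppose some $z\in D+bB$ survives $n$ rounds. Then all $a_j$ are nonzero. The centroids are unchanged if they are computed in $E_n$, so Lemma 2.4(4) gives $\nu(\Omega_n)\le(1-1/e)^n$.

Write $P_{E_n}z=y+v$ with $y\in D'$ and $\|v\|\le b+\gamma$. Then $\Omega_n$ contains $y+v+V$, where
$$V=\{\xi\in E_n:|\langle a_j,\xi\rangle|\le\gamma\text{ for }j\le n\}.$$
The centered Gaussian measure with covariance $\omega^2I$ gives $V$ mass at least $1-2ne^{-\gamma^2/2\omega^2}=\frac12$. By the symmetry of $V$, it gives $v+V$ mass at least $\frac12e^{-\|v\|^2/2\omega^2}$. Hence
$$(1-1/e)^n\ge\frac{e^{-(b+\gamma)^2/2\omega^2}}{2W_\omega(D')}.$$
By (3.6), this is false for some $n\preceq\gamma^{-p}+b^2/\gamma^2$.

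It remains to keep the moves in $K=D+bB$. When the unrestricted strategy for margin $\gamma/2$ proposes $x$, play $y=P_Kx$. Let $e$ be the unit vector along $x-y$, or $0$ if $x=y$. On receiving $a$, report $(a+e)/2$ to the strategy. For $z\in K$ with $\langle a,y-z\rangle\ge\gamma$, we have $\langle e,y-z\rangle\ge0$ and $\langle a+e,x-y\rangle\ge0$. Thus $\langle(a+e)/2,x-z\rangle\ge\gamma/2$, so every survivor also survives in the unrestricted game. This proves (2). ∎

The game is now used to select an anchor. The next lemma produces an accuracy certificate in the sense of [15]. The one after it is a Brøndsted–Rockafellar type estimate, as in [4].

**Lemma 3.4.** *Let $K$ be nonempty, bounded, closed and convex, and let $\eta>0$. With $\operatorname{val}(K,\sqrt\eta)$ evaluations of $S$ one can find $\bar x\in K$ and a continuous affine function $\ell$ such that*
$$\langle y-Sy,\bar x-y\rangle\le\ell(y),\quad\forall y\in H,\tag{3.7}$$
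$$\ell(x^*)\ge0,\qquad\ell(z)\le\eta+\tfrac12\ell(x^*),\quad\forall z\in K,\ x^*\in Fix(S).\tag{3.8}$$

*Proof.* Play the game, answering $x_k$ with the unit vector along $g_k=x_k-Sx_k$, or with $0$ if $g_k=0$. Since no point survives, each $z\in K$ has an index $k$ with
$$\langle g_k,x_k-z\rangle\le\sqrt\eta\,\|g_k\|\le\eta+\tfrac14\|g_k\|^2.$$
By Lemma 2.2, there are convex weights $\lambda_k$ such that
$$\ell(z):=\sum_k\lambda_k\langle g_k,x_k-z\rangle\le\eta+\tfrac14\sum_k\lambda_k\|g_k\|^2,\quad\forall z\in K.$$
By (2.1), $\ell(x^*)\ge\frac12\sum_k\lambda_k\|g_k\|^2$, which gives (3.8). With $\bar x=\sum_k\lambda_kx_k$, the monotonicity of $I-S$ gives (3.7). ∎

**Lemma 3.5.** *Let $b,\varepsilon>0$. Suppose that (3.7) holds, with $\|\nabla\ell\|\le\varepsilon$ and $\ell(\bar x)\le b\varepsilon$. Put $\mu=2\varepsilon/b$, and let $y$ solve*
$$y=\frac{\mu\bar x+Sy}{1+\mu}.\tag{3.9}$$
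*Then $\|y-\bar x\|\le b$ and $\|y-Sy\|\le2\varepsilon$. A point within $\varepsilon$ of $y$ can be found with $\lceil(1+b/\varepsilon)\log(1+b/\varepsilon)\rceil$ evaluations.*

*Proof.* We have $y-Sy=\mu(\bar x-y)$. With $d=\|y-\bar x\|$, inequality (3.7) gives $\mu d^2\le b\varepsilon+\varepsilon d$, that is, $2d^2\le b^2+bd$. So $d\le b$ and $\mu d\le2\varepsilon$. For the last assertion, iterate the contraction in (3.9) from $\bar x$. ∎

*Proof of Theorem 3.1.* First, we prove the last two assertions. If $D$ has empty interior, separation and symmetry give $\inf_{\|u\|=1}\|u\|_*=0$. Then $D$ itself is an $\varepsilon$-slice, so $\Lambda(D,\varepsilon)=N(D,\varepsilon)$. In any case $D$ is a $2$-slice. Hence $\delta B\subset D$ implies
$$\Lambda(D,\varepsilon)\ge N(\delta B,\sqrt{2\varepsilon})\ge\lfloor\delta^2/(2\varepsilon)\rfloor.$$

The "only if" parts of (1) and (2) follow directly from Theorem 3.2. For (3), put $n=\lfloor N(D,\varepsilon)/L\rfloor\le\varepsilon^{-2}$. If $n\ge1$, then
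$$n\le Q_0\big(\varepsilon/(3\sqrt n)\big)\preceq(\sqrt n/\varepsilon)^{2p/(p+2)},$$
which gives $n\preceq\varepsilon^{-p}$.

Next, we prove the "if" part of (3). Let $x^*\in Fix(S)\cap D$. Apply Lemma 3.4 with
$$b=\varepsilon^{(2-p)/(2+p)},\qquad K=D+bB,\qquad\eta=b\varepsilon.$$
Since $x^*+bB\subset K$, (3.8) gives $\frac12\ell(x^*)+b\|\nabla\ell\|\le b\varepsilon$. Hence $\|\nabla\ell\|\le\varepsilon$ and $\ell(\bar x)\le2b\varepsilon$. Lemma 3.5, with $2b$ in place of $b$, yields a point with residual at most $4\varepsilon$. By Theorem 3.3(2), the total cost is
$$\preceq(b\varepsilon)^{-p/2}+b/\varepsilon=2\varepsilon^{-2p/(p+2)}.$$

For the "if" parts of (1) and (2), it suffices to find a point of $D$ with residuals at most $\varepsilon$, for arbitrary nonexpansive mappings having a common fixed point $x^*\in D$. To see this, apply such a procedure to $\lambda^{-1}S(\lambda\,\cdot)$ and $\lambda^{-1}G(\lambda\,\cdot)$, where $0<\lambda\le1$. Stop it at its stated cost, and test its output. Either we obtain a point of $\lambda D$ with residuals at most $\varepsilon$, or we learn that $\lambda<\min_\Gamma|\cdot|_D$. Bisection in $\lambda$ therefore solves (1.2) to the required accuracy in $O(\log(2/\varepsilon))$ runs.

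Suppose $x^*$ lies in a known closed convex set $K\subset D$. Play the game on $K$ with margin $\varepsilon/2$. Whenever $x_k$ has a residual vector of norm greater than $\varepsilon$, answer with its normalization. By (2.1), $x^*$ survives every such round. Hence
$$2\operatorname{val}(K,\varepsilon/2)\text{ evaluations suffice to find the required point.}\tag{3.10}$$
With $K=D$, Theorem 3.3(2) now proves (1). It also proves (2) when $D$ has empty interior.

Finally, assume $\delta B\subset D$ with $\delta>0$, and $\Lambda(D,\varepsilon)\preceq\varepsilon^{-p}$. Then $p\ge1$. Let $K$ be an $h$-slice with $\varepsilon\le h\le4$, and put $\gamma=\sqrt{h\varepsilon/12}$. For $0<\sigma\le1$ we have
$$N(K,\sigma)\le\Lambda\big(D,\min\{\sigma,\sigma^2/h\}\big).$$
For $\sigma\le h$ this is the definition of $\Lambda$, and for $\sigma>h$ we use that $K$ lies in a $\sigma$-slice. By Lemma 2.3(2), the right side of (3.3) is therefore
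$$\preceq\frac{\log(2n)}\gamma\int_{\gamma/4}^{3}\big(1+t^{-p}+h^pt^{-2p}\big)\,dt\preceq\varepsilon^{-p}\log(2n).$$
Thus, uniformly over these slices,
$$\operatorname{val}\big(K,\sqrt{h\varepsilon/12}\big)\preceq\varepsilon^{-p}.\tag{3.11}$$

The algorithm proceeds in stages $h=2,1,\frac12,\dots$. At stage $h$ it knows a unit vector $u$ whose $h$-slice contains $x^*$. At the first stage any $u$ will do. If $h\le\varepsilon$, it finishes by applying (3.10) to the $\varepsilon$-slice in direction $u$.

Otherwise, let $K$ be the $2h$-slice in direction $u$, and put $t=h/6$. Apply Lemma 3.4 to $(1-t)K$ with $\eta=t\varepsilon$. By (3.11), this costs $\preceq\varepsilon^{-p}$ evaluations. Since $K\subset B$, (3.8) gives
$$\ell(z)\le t\varepsilon+t\|\nabla\ell\|+\tfrac12\ell(x^*),\quad\forall z\in K.\tag{3.12}$$

*Case 1: $\|\nabla\ell\|\le\varepsilon$.* Taking $z=x^*$ in (3.12), we get $\ell(x^*)\le4t\varepsilon$. By (3.8), $\ell(\bar x)\le3t\varepsilon$. Apply Lemma 3.5 with $(t\delta,3\varepsilon/\delta)$ in place of $(b,\varepsilon)$. The solution of (3.9) satisfies
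$$y\in(1-t)D+t\delta B\subset D.$$
Projecting its approximation onto $D$ gives a point of $D$ with residual at most $12\varepsilon/\delta$. This takes $\preceq\varepsilon^{-1}$ further evaluations, and the algorithm stops.

*Case 2: $\|\nabla\ell\|>\varepsilon$.* Put $v=\nabla\ell/\|\nabla\ell\|$ and $m=\max_{z\in K}\langle v,z\rangle$. From (3.12) and $\ell(x^*)\ge0$,
$$m-\langle v,x^*\rangle\le2t=h/3.$$
The inequality defining $K$ is strict at $x^*$. So there is a Lagrange multiplier $\kappa\ge0$, which can be chosen from the known data, such that
$$\langle v,z\rangle+\kappa\big(\langle u,z\rangle-\|u\|_*+2h\big)\le m,\quad\forall z\in D.$$
At $z=x^*$ the bracket is at least $h$. It follows that $\kappa\le\frac13$ and
$$\langle v+\kappa u,z-x^*\rangle\le h/3,\quad\forall z\in D.$$
Since $\|v+\kappa u\|\ge\frac23$, the point $x^*$ lies in the $(h/2)$-slice in the direction of $v+\kappa u$. The next stage can begin.

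There are $O(\log(2/\varepsilon))$ stages. Replacing $\varepsilon$ by $\delta\varepsilon/12$ proves (2). ∎

Write $f\approx g$ if $f\preceq g$ and $g\preceq f$ for small $\varepsilon$.

**Corollary 3.6.** *The entries of the table in Section 1 hold in the sense of $\approx$. If $|\cdot|_D$ is an equivalent norm with modulus of convexity of power type $s\ge2$, then $Q_1(\varepsilon)\preceq\varepsilon^{2/s-2}$. For every $p\in[1,2]$ there is an equivalent norm with $Q_1(\varepsilon)\approx\varepsilon^{-p}$.*

*Proof.* First, let $H=\ell^2$, and suppose each point of $D$ is within $\rho\sqrt k$ of a vector in $B$ with at most $k$ nonzero coordinates. We claim that
$$N(D,5\rho)=O\big(k\log(2k/\rho)\big).\tag{3.13}$$

As $v_1,\dots,v_m\in B$ arrive, list the coordinates on which one of them has modulus at least $\rho/\sqrt k$, in order of first appearance. The list has length at most $mk/\rho^2$. Specify a predictor by at most $k$ positions in this list and by values in $(\rho/\sqrt k)\mathbb Z\cap[-1,1]$. It predicts the inner product using those positions which have already appeared.

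For a vector in $B$ with at most $k$ nonzero coordinates, one of these predictors errs by at most $\rho$ from rounding and by at most $\rho$ from unlisted coordinates. Applying (2.2) and Lemma 2.3 to the remaining ball $\rho\sqrt kB$, we get
$$\log M(D,4\rho,m)=O\big(k\log(2mk/\rho)\big).$$
Take $m=N(D,5\rho)\le\rho^{-2}$ and use Lemma 2.3(3) to obtain (3.13).

For the $\ell^p$ ball, keep the coordinates exceeding $\rho$ in modulus, so that $k=\lceil\rho^{-p}\rceil$ is admissible. For the ellipsoid, keep the first $k=\lceil\rho^{-2/(2\beta+1)}\rceil$ coordinates. Coordinate cubes give matching lower bounds by Lemma 2.3(1). These sets have empty interior, except for $D=B$. An $h$-slice of $B$ lies in a ball of radius $\sqrt{2h}$, so $\Lambda(B,\varepsilon)\le2/\varepsilon$. Theorems 3.1 and 3.2 now give the table.

Next, for an equivalent norm with modulus of convexity of power type $s$, every $h$-slice has diameter $O(h^{1/s})$. Lemma 2.3(1) gives $\Lambda(D,\varepsilon)=O(\varepsilon^{2/s-2})$.

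Finally, write $H=H_0\oplus\mathbb R$ and take the norm $2(\|x\|^s+|\xi|^s)^{1/s}$, where $s\ge2$. By Clarkson's inequality its modulus has power type $s$. For $\varepsilon\le\frac12$, the $\varepsilon$-slice in direction $(0,1)$ contains a translate of the ball of $H_0$ of radius $\varepsilon^{1/s}/2$. Hence $\Lambda(D,\varepsilon)\approx\varepsilon^{2/s-2}$. The norm $2\max\{\|x\|,|\xi|\}$ gives the exponent $2$ in the same way. ∎

**Remark 3.7.** The results for $Q_0$ and $Q_1$ also hold when the equilibrium problem is the only constraint. For the upper bounds, apply the algorithms to $G$. For the lower bounds, take $C=H$, $F=0$, $A=I-S$ and $\alpha=r=\frac12$, so that $G=(I+S)/2$.

**Remark 3.8.** Theorem 3.1 compares power laws. It does not give matching bounds at each $\varepsilon$ when $N$ or $\Lambda$ grows irregularly. The strategy in Theorem 3.3(1) is not constructive, and we make no claim about running time or about randomized algorithms.
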